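# HOW FAST MUST COEFFICIENTS DECAY FOR ROOT-$n$ INFERENCE IN HIGH-DIMENSIONAL LINEAR REGRESSION?

Claude

*Autonomous unpublished manuscript*

**Abstract:** One-step regularized estimators need initial estimators that converge faster than $n^{-1/4}$. If the coefficients of a linear model decay as $j^{-a}$ in a known order, this forces $a>1$. We determine how far this requirement can be relaxed for the sum of the squared coefficients. The design is sub-Gaussian, and its unknown precision matrix has a bounded spectrum and at most $d$ nonzero entries per row. For $3/4<a<1$, we construct an asymptotically linear estimator under the condition $d\log p=o(n^{2a-1})$, which allows $d$ to be much larger than $\sqrt n$. We also construct Gaussian designs, with $p\ge n^2$, showing that no estimator is uniformly root-$n$ consistent if $d/n^{2a-1}\to\infty$. Thus, when $d\asymp n^\gamma$, $p\ge n^2$ and $\log p=n^{o(1)}$, the critical decay exponent is exactly $\min[1,\max\{3/4,(1+\gamma)/2\}]$. Both bounds on $d$ extend to a class of smooth functionals. For $a>(1+\sqrt5)/4$, the upper bound is attained using convex programs.

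**Key words and phrases:** Decaying coefficients, minimax lower bound, one-step estimator, quadratic functional, sparse precision matrix.

## 1. Introduction

Debiasing gives valid confidence intervals in sparse regression (Zhang and Zhang (2014); van de Geer et al. (2014)). Wang et al. (2024) extend it to smooth functionals through their one-step regularized estimator (OSRE). Their first example is $\|\beta\|^2$ in a linear model with a sparse coefficient vector $\beta$ and a row-sparse precision matrix $\Omega$. They close by suggesting that exact zeros in $\beta$ could be replaced by decaying coefficients. However, under $|\beta_j|\le Rj^{-a}$, their $n^{-1/4}$ condition on the initial estimator can hold uniformly only if $a>1$. The profile method of Deng et al. (2025) automates the correction, but does not aim to weaken such requirements.

Several neighboring problems are understood. In the Gaussian sequence model, the squared norm is root-$n$ estimable exactly when $a\ge3/4$ (Fan (1991); see also Bickel and Ritov (1988)). In regression with unknown covariance, Guo et al. (2019) obtain optimal rates for exactly sparse $\beta$. For dense $\beta$, Verzelen and Gassiat (2018) show that an unknown covariance can rule out consistent estimation of the signal strength.

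More is known for a single coefficient. With dense nuisance coefficients, root-$n$ inference requires the relevant row of $\Omega$ to have at most about $\sqrt n/\log p$ nonzero entries (Bradic, Fan and Zhu (2022)). The closest work to ours is Bradic et al. (2019), who give sharp conditions when the regression and the least favorable direction are both approximately sparse. They also treat the case in which both decay in a common known order, complementing Donald and Newey (1994). These results do not settle our problem, in which $\beta$ is ordered, but the direction $2\Omega\beta$ is neither ordered nor exactly sparse.

In this study, we locate the boundary for root-$n$ estimation of $\|\beta\|^2$ under sub-Gaussian designs with a bounded spectrum. For $3/4<a<1$ and $p\ge n^2$, it lies at row sparsity
$$d\asymp n^{2a-1},$$
up to a factor $\log p$. Below the boundary, the linear expansion of the OSRE is attainable, although no $n^{-1/4}$-consistent initial estimator exists. Above it, every estimator fails to be uniformly root-$n$ consistent.

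Our estimator uses two established devices, namely, a second-order expansion (Birgé and Massart (1995)) and undersmoothing on separate subsamples (Newey and Robins (2018)). The main contributions are two further ingredients. The first is a precision matrix estimator whose squared error is $O_p(d\sqrt k\log p/n)$ simultaneously in all $k$-sparse unit directions. The second is a lower bound that compares two mixtures, in the manner of Robins et al. (2009), using a design that converts a sparse dependence into a dense one. To the best of our knowledge, these ingredients and the resulting boundary are new.

## 2. Method

### 2.1. Regression with decaying coefficients

We observe $n$ independent copies of $(X,Y)$, where
$$Y=X^T\beta+\varepsilon,\qquad X\in\mathbb R^p,\quad p\ge n.$$
Let $\Sigma=E(XX^T)$ and $\Omega=\Sigma^{-1}$. The parameter of interest is $\theta=\mathfrak F(\beta)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_j$ for the $j$th unit vector. The averages over a subsample $I$ and over the whole sample are $\mathbb P_I$ and $\mathbb P_n$. Fix $a>1/2$, $\kappa>1$ and $R,L>0$, and allow $p$, $d$ and $\mathfrak F$ to vary with $n$. We assume the following conditions:

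**D.1** $E\exp(u^TX)\le\exp(\kappa\|u\|^2/2)$ for all $u$. Moreover, $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)\ge1/\kappa$ and $E(\varepsilon^4|X)\le3\kappa^2$.

**D.2** $|\beta_j|\le Rj^{-a}$ for $j=1,\dots,p$.

**D.3** $\Omega\in\mathcal G_d$, the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$ and at most $d$ nonzero entries per row.

**D.4** The Hessian $\nabla^2\mathfrak F$ is bounded by $L$ and is $L$-Lipschitz in operator norm. Furthermore, $|\partial_j\mathfrak F(b)|\le Lj^{-a}$ for all $j$ and all $b$ satisfying D.2.

Let $\mathcal P(a,d)$ be the set of distributions satisfying D.1–D.3. All $O_p$ and $o_p$ statements are uniform over this set, and the constants $c,C$ depend only on $(a,\kappa,R,L)$. Define
$$\xi=a-1/2,\qquad g=\nabla\mathfrak F(\beta),\qquad h=\Omega g .$$
Up to sign, $h$ is the least favorable direction of the OSRE, whose influence function is $h^TX\varepsilon$.

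**Remark 1.** Condition D.4 holds for $\|\beta\|^2$ and for $\beta_1$. It also holds for $\sum_j\phi(\beta_j)$ if $\phi'(0)=0$ and $\phi''$ is bounded and Lipschitz.

**Remark 2.** For $a\le1$, no estimator satisfies $\|\hat\beta-\beta\|=o_p(n^{-1/4})$, which is Condition A.4 of Wang et al. (2024). To see this, take standard normal covariates and errors, and let each of the first $m=\lceil n^{1/(2a)}\rceil$ coefficients be $\pm cm^{-a}$. Neighboring sign patterns have Kullback–Leibler divergence at most $2c^2$. By Assouad's lemma, the squared error is at least of order $m^{1-2a}\gtrsim n^{-1/2}$ with probability bounded away from zero.

### 2.2. A second-order estimator

For a fraction $\alpha_n\le1/8$, let
$$n_1=\lceil\alpha_nn\rceil,\qquad N=\lceil\alpha_n^3n\rceil,\qquad N_0=\lceil n^{1/(2a)}\rceil .$$
Take disjoint subsamples $I_1,\dots,I_4$ of size $n_1$, and $J_1,J_2$ of size $\lfloor(n-4n_1)/2\rfloor$. Let $\Pi$ be the projection onto the first $N$ coordinates. All least squares fits are padded with zeros to length $p$.

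The initial estimator $\hat\beta$ is the least squares fit on the first $N_0$ covariates in $I_3$, with its $j$th entry clipped to $[-Rj^{-a},Rj^{-a}]$. For $t=1,2$, let $\hat b_t$ be the least squares fit on the first $N$ covariates in $I_t$. Given a matrix $M$ computed from $I_3\cup I_4$, with $\|M\|\le\kappa$, define
$$\tilde\beta_t=\hat b_t+\Pi M^T\,\mathbb P_{J_t}\{X(Y-X^T\hat b_t)\}.$$
The proposed estimator is
$$\tilde\theta_n=\mathfrak F(\hat\beta)+\frac12\sum_{t=1}^2\nabla\mathfrak F(\hat\beta)^T(\tilde\beta_t-\hat\beta)+\frac12(\tilde\beta_1-\hat\beta)^T\nabla^2\mathfrak F(\hat\beta)(\tilde\beta_2-\hat\beta).\tag{2.1}$$
For $\theta=\|\beta\|^2$, this reduces to $\tilde\beta_1^T\tilde\beta_2$.

**Theorem 1.** *Suppose that $3/4<a\le1$ and Conditions D.1–D.4 hold, and let $\eta_n=\|M\Pi g-h\|$. There is $\alpha_0\in(0,1/8]$, depending only on $\kappa$, such that for $1/\log n\le\alpha_n\le\alpha_0$,*
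$$\tilde\theta_n-\theta=\mathbb P_n(h^TX\varepsilon)+O_p\{(\alpha_n/n)^{1/2}+\eta_nN^{-\xi}\}.$$

Thus, the error in the direction is multiplied by the approximation error of $\beta$ at dimension $N$, rather than by its estimation error. A proof is given in Section S1 of the Supplementary Material.

### 2.3. Estimating the least favorable direction

Let $S=\mathbb P_{I_4}(XX^T)$ and $\lambda=(\log p/n_1)^{1/2}$. Define $\hat\Omega$ as a measurable minimizer, over the compact set $\mathcal G_d$, of
$$\mathcal D(W)=\max_{1\le k\le1\vee\lambda^{-2}}\ k^{-1/2}\max_{|A|=|B|=k}\|(SW-I)_{A,B}\|.\tag{2.2}$$

**Theorem 2.** *Under Conditions D.1 and D.3, with probability tending to one,*
$$\|(\hat\Omega-\Omega)u\|^2\le C\min\{1,\ d(\sqrt k\wedge d)\lambda^2\}\,\|u\|^2$$
*for all $k\ge1$ and all $k$-sparse vectors $u$.*

A proof is given in Section S2. The bound joins the rate $d\lambda^2$ for one column to the spectral rate $d^2\lambda^2$ of Cai, Liu and Zhou (2016). Adding columnwise errors would give the factor $k$ in place of $\sqrt k$.

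The smaller factor is what allows every $a>3/4$. Let $g_l$ be the part of $\Pi g$ with indices in $[2^l,2^{l+1})$, so that $\|g_l\|\le L2^{-l\xi}$. For $M=\hat\Omega$, with probability tending to one,
$$\eta_n\le C(1\wedge\sqrt d\lambda)\sum_{l\ge0}2^{l(1/4-\xi)}+\kappa\|g-\Pi g\|\le C(1\wedge\sqrt d\lambda)+CN^{-\xi}.\tag{2.3}$$
The series converges precisely when $a>3/4$.

**Remark 3.** The nodewise lasso does not satisfy Theorem 2 in general. Let $d\asymp n^\gamma$ with $1/2<\gamma<1$, let $\log p=n^{o(1)}$, and fix $\alpha_n$. Take unit vectors $u,v$ that are constant on disjoint supports of sizes $\lceil n/d\rceil$ and $\lfloor d/2\rfloor$, and set $\Sigma=I+c(uv^T+vu^T)$ for a small $c$. All off-diagonal covariances are $O(n^{-1/2})$. If the penalty is a large multiple of $\lambda$, the nodewise estimate is therefore diagonal with probability tending to one. Its error in the direction $u$ is then at least $c$, whereas that of $\hat\Omega$ tends to zero.

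Minimizing (2.2) is a combinatorial problem, so we also give a convex construction. For a sufficiently large constant $C_0=C_0(\kappa)$, let
$$T(u,v)=\operatorname*{argmin}_x\{\|x-v\|_1:\ \|Sx-u\|_\infty\le C_0\lambda\|u\|,\ \|x\|\le\kappa\|u\|\},$$
with $T(u,v)=0$ if the constraints are infeasible. Let $\check\Omega$ have columns $T(e_j,0)$, essentially as in Cai, Liu and Luo (2011). Split $\hat g=\Pi\nabla\mathfrak F(\hat\beta)$ into dyadic parts $\hat g_l$. Let $\check h$ be the projection of $\sum_lT(\hat g_l,\check\Omega\hat g_l)$ onto the centered ball of radius $\kappa\|\hat g\|$. Finally, set
$$\check M=\check h\hat g^T/\|\hat g\|^2,$$
with $\check M=0$ if $\hat g=0$.

### 2.4. Asymptotic properties

Let $\varsigma^2=E\{(h^TX\varepsilon)^2\}$. With $\hat h=M\hat g$, we estimate this variance by $\hat\varsigma^2=\mathbb P_{J_1}\{(\hat h^TX)^2(Y-X^T\hat\beta)^2\}$.

**Theorem 3.** *Suppose that $3/4<a\le1$ and Conditions D.1–D.4 hold, and take $M=\hat\Omega$.*

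*(i) If $\alpha_n=\alpha_0$, then*
$$\tilde\theta_n-\theta=O_p\{n^{-1/2}+n^{-a}(n\wedge d\log p)^{1/2}\}.$$

*(ii) If $\rho_n=d\log p/n^{2a-1}\to0$ and $\alpha_n=\max(1/\log n,\rho_n^{1/5})$, then*
$$\sqrt n(\tilde\theta_n-\theta)=\sqrt n\,\mathbb P_n(h^TX\varepsilon)+o_p(1).$$
*If, in addition, $\|g\|$ is bounded away from zero, then $\sqrt n(\tilde\theta_n-\theta)/\hat\varsigma\to N(0,1)$ in distribution.*

*(iii) If $a>(1+\sqrt5)/4\approx0.809$, then (i) and (ii) also hold for $M=\check M$.*

A proof is given in Section S3. For $a=1$, part (i) gives the root-$n$ rate with no restriction on $d$.

## 3. Examples That Limit Further Improvement

### 3.1. Example 1: Independent covariates

The first example shows that the exponent $3/4$ cannot be lowered. It is the regression form of the bound of Fan (1991), and follows from a standard detection argument (Ingster, Tsybakov and Verzelen (2010)). We include it for completeness.

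**Theorem 4.** *Let $1/2<a<3/4$, $d\ge1$ and $p\ge n^2$. For all large $n$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(a,d)}P\left\{\big|\hat\theta-\|\beta\|^2\big|\ge c\,n^{-(4a-2)/(4a-1)}\right\}\ge\frac14 .$$

### 3.2. Example 2: A layered Hadamard design

To hide a change in $\beta_1$, we confound $X_1$ with a long tail of small coefficients. Condition D.3 allows $X_1$ at most $d$ neighbors, whereas D.2 forces the tail to be spread over many more covariates. We resolve this conflict by placing an orthogonal layer between the two.

Let $m=qk$, where $k$ is a power of two. Let $Q$ be block diagonal, with $q$ copies of the symmetric Sylvester–Hadamard matrix of order $k$ scaled to have entries $\pm k^{-1/2}$. Then $Q^2=I$. Let $s\in\mathbb R^m$ have exactly one nonzero entry, equal to $\pm1$, in each block. With independent standard normal $X_1\in\mathbb R$ and $Z,Z'\in\mathbb R^m$, set
$$U=\mu sX_1+Z,\qquad V=\rho QU+Z'.\tag{3.1}$$
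The covariates are $(X_1,V,U)$, in this order, followed by independent standard normal variables. We compare a fixed vector $\beta^0$ with
$$\beta^s=\beta^0+(-\vartheta,\ \tau Qs,\ 0),\qquad\vartheta=\rho\mu\tau q.\tag{3.2}$$
The link $s$ is sparse, but all entries of $Qs$ have the same small magnitude. The shift $\vartheta$ makes $X^T(\beta^s-\beta^0)$ uncorrelated with $X_1$.

**Theorem 5.** *Let $3/4<a<1$, $d\ge n^{2a-1}$ and $p\ge n^2$. Suppose that Condition D.4 holds, and that $|\partial_1\mathfrak F(\beta^0)|\ge1/L$ for some $\beta^0$ with $|\beta^0_j|\le Rj^{-a}/2$ for all $j$. Then, for all large $n$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(a,d)}P\left\{\sqrt n\,|\hat\theta-\mathfrak F(\beta)|\ge c\Big(\frac{d\wedge n}{n^{2a-1}}\Big)^{1/(4a)}\right\}\ge\frac14 .$$
*The bound holds even if $X$ is Gaussian and $\varepsilon$ is known to be standard normal.*

Theorem 5 applies to $\|\beta\|^2$ and to $\beta_1$, with $\beta^0=Re_1/2$. Hence, the sparsity condition in Theorem 3(ii) can be weakened by at most the factor $\log p$. Theorems 4 and 5 are proved in Section S4.

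### 3.3. The boundary

**Corollary 1.** *Let $d=\lceil n^\gamma\rceil$ with $\gamma\ge0$, $p\ge n^2$ and $\log p=n^{o(1)}$. Define*
$$a^*(\gamma)=\begin{cases}3/4,&\gamma\le1/2,\\(1+\gamma)/2,&1/2<\gamma<1,\\1,&\gamma\ge1.\end{cases}$$
*If $a>a^*(\gamma)$, then $\|\beta\|^2$ is root-$n$ estimable uniformly over $\mathcal P(a,d)$. If $1/2<a<a^*(\gamma)$, then there is $c'>0$ such that, for large $n$, every estimator errs by at least $n^{-1/2+c'}$ with probability at least $1/4$ under some $P\in\mathcal P(a,d)$.*

To prove this, note that the classes shrink as $a$ increases. The first claim is Theorem 3(i), applied with exponent $a\wedge1$. The second is Theorem 4 if $a<3/4$. Otherwise, it follows from Theorem 5, applied with an exponent strictly between $a$ and $a^*(\gamma)$.

## 4. Conclusion

We have shown that, for the squared norm under ordered decay, the requirement $a>1$ of the OSRE theory can be lowered to $a>a^*(\gamma)$ in the setting of Corollary 1, and to no smaller exponent. An unknown design costs nothing in this exponent up to row sparsity $\sqrt n$. The cost then grows linearly in $\gamma$, and the original exponent becomes necessary at $d\asymp n$.

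Some questions remain. Our necessary and sufficient conditions on $d$ differ by the factor $\log p$. Beyond the boundary, the rates in Theorems 3(i) and 5 do not match. For $3/4<a\le(1+\sqrt5)/4$, we do not know whether a polynomial-time estimator reaches the boundary. Finally, our estimators are tuned using the constants of the model class, and we have not studied adaptation.

## Supplementary Material

### S1. Proof of Theorem 1

*Least squares fits.* Let $S_t$ be the Gram matrix of the first $N$ covariates $X_{1:N}$ in $I_t$. By sub-Gaussian covariance concentration (Vershynin (2018, Section 4.7)), $\|S_t-ES_t\|\le C(\kappa)(N/n_1)^{1/2}$ with probability tending to one. For small $\alpha_0$, we may therefore assume $S_t\succeq I/(2\kappa)$ for $t=1,2,3$.

Let $\beta^\perp=\beta-\Pi\beta$, so that $\|\beta^\perp\|\le CN^{-\xi}$. Then $\hat b_t-\beta=w_t+z_t$, where
$$w_t=S_t^{-1}\mathbb P_{I_t}(X_{1:N}X^T\beta^\perp)-\beta^\perp,\qquad z_t=S_t^{-1}\mathbb P_{I_t}(X_{1:N}\varepsilon).$$
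Because least squares is a projection in the empirical norm,
$$\|w_t\|\le[2\kappa\,\mathbb P_{I_t}\{(X^T\beta^\perp)^2\}]^{1/2}+\|\beta^\perp\|=O_p(N^{-\xi}).$$
Let $\mathcal H$ be generated by the data in $I_3\cup I_4$ and the covariates in $I_1\cup I_2$. Given $\mathcal H$, the vector $z_t$ is centered, with covariance at most $C\Pi/n_1$. Hence, $\|\hat b_t-\beta\|=O_p(\alpha_n)$.

The same argument applies with $N_0$ in place of $N$, and clipping cannot increase the error. Thus, $\Delta=\beta-\hat\beta$ satisfies
$$\|\Delta\|^2=O_p(N_0^{-2\xi}+N_0/n_1)=O_p(n^{1/(2a)-1}\log n).\tag{S.1}$$
Because $a>3/4$, both $\|\Delta\|^3$ and $N^{-2\xi}$ are $O_p(n^{-1/2-c})$. Because $\xi\le1/2$, we also have $n_1^{-1/2}\le N^{-\xi}$.

*Corrected fits.* Define
$$G=I-\Pi M^T\Sigma,\qquad\psi_t=\mathbb P_{J_t}(X\varepsilon),\qquad r_t=\{\mathbb P_{J_t}(XX^T)-\Sigma\}(\hat b_t-\beta).$$
Then $\|G\|\le1+\kappa^2$, and
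$$\zeta_t:=\tilde\beta_t-\beta=Gw_t+y_t,\qquad y_t=Gz_t+\Pi M^T(\psi_t-r_t).$$
Given all the data outside $J_t$, the vectors $\psi_t$ and $r_t$ are centered. By D.1, their covariances are at most $CI/n$ and $C\|\hat b_t-\beta\|^2I/n$. We may assume $\|w_t\|\le1$. Then, given $\mathcal H$, the vectors $y_1,y_2$ are independent and centered, lie in the range of $\Pi$, and have covariance at most $C\Pi/n_1$.

*Expansion.* Let $\hat H=\nabla^2\mathfrak F(\hat\beta)$ and $\bar g=\nabla\mathfrak F(\hat\beta)+\hat H\Delta$. Substituting $\tilde\beta_t-\hat\beta=\Delta+\zeta_t$ into (2.1) and using D.4 gives
$$\tilde\theta_n-\theta=\tfrac12\bar g^T(\zeta_1+\zeta_2)+\tfrac12\zeta_1^T\hat H\zeta_2+O(\|\Delta\|^3),\qquad\|\bar g-g\|\le L\|\Delta\|^2 .$$
Both $\hat H$ and $\bar g$ are $\mathcal H$-measurable, and $E\{(y_1^T\hat Hy_2)^2|\mathcal H\}\le CN/n_1^2$. Therefore,
$$\zeta_1^T\hat H\zeta_2=O_p(N^{-2\xi}+\sqrt N/n_1),\qquad(\bar g-g)^T\zeta_t=O_p(\|\Delta\|^2N^{-\xi}).$$
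Both terms are $O_p\{(\alpha_n/n)^{1/2}\}$.

Next, $G^Tg=\Sigma(h-M\Pi g)$, so
$$g^T\zeta_t=h^T\psi_t+(h-M\Pi g)^T\{\Sigma(w_t+z_t)-\psi_t\}-(M\Pi g)^Tr_t .$$
The second term is $O_p(\eta_nN^{-\xi})$, and the third is $O_p(\alpha_nn^{-1/2})$. Finally, $h^T(\psi_1+\psi_2)/2-\mathbb P_n(h^TX\varepsilon)$ is centered, with variance $O(\alpha_n/n)$. ∎

### S2. Proof of Theorem 2

Write $F=\hat\Omega-\Omega$. Because $\|F\|\le\kappa$, it suffices to consider $k$ with $d(\sqrt k\wedge d)\lambda^2\le c_1$, for a small constant $c_1\le1$. In particular, $d\lambda^2\le c_1$.

For fixed unit vectors $x,u$, both $x^T(S\Omega-I)u$ and $x^T(S-\Sigma)u$ are averages of centered sub-exponential variables. By Bernstein's inequality, each exceeds $y$ in absolute value with probability at most $2\exp\{-cn_1(y^2\wedge y)\}$. For each $l\le\lambda^{-2}$, take a union bound over at most $p^{2l}$ pairs of supports and over $1/4$-nets of size $9^l$. For large $C_0$, with probability tending to one,
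$$|x^T(S\Omega-I)u|\vee|x^T(S-\Sigma)u|\le C_0\lambda\sqrt l\,\|x\|\|u\|\tag{S.2}$$
for all $l\le\lambda^{-2}$ and all $l$-sparse $x,u$. We work on this event.

Sorting the entries of any $x$ by magnitude splits it into $l$-sparse pieces whose norms sum to at most $\|x\|+\|x\|_1/\sqrt l$. Thus,
$$|x^T(S-\Sigma)x|\le2C_0\lambda\sqrt l\,(\|x\|^2+\|x\|_1^2/l).$$
Taking $l=\lfloor(4\kappa C_0\lambda)^{-2}\rfloor$, which is positive for small $c_1$, gives
$$\|x\|^2\le C(x^TSx+\lambda^2\|x\|_1^2)\quad\text{for all }x.\tag{S.3}$$

By (S.2), $\mathcal D(\hat\Omega)\le\mathcal D(\Omega)\le C_0\lambda$. Hence, every $k\times k$ submatrix of $SF$ has norm at most $2C_0\lambda\sqrt k$ when $k\le\lambda^{-2}$. Let $u$ be a $k$-sparse unit vector and $x=Fu$. Splitting the left factor in $x^TSx=x^TSFu$ into $k$-sparse pieces, and using (S.3), we obtain
$$\|x\|^2\le C(\lambda\sqrt k\|x\|+\lambda\|x\|_1+\lambda^2\|x\|_1^2).\tag{S.4}$$

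First take $u=e_j$. Then $x$ is $2d$-sparse, so $\|x\|_1\le\sqrt{2d}\|x\|$. For small $c_1$, (S.4) yields $\|x\|\le C\sqrt d\lambda$, and thus $\max_j\|Fe_j\|_1\le Cd\lambda$. Because $F$ is symmetric, $\|F\|\le Cd\lambda$. This proves the theorem for $k\ge d^2$.

If $k<d^2$, then $k\le d\sqrt k\le\lambda^{-2}$ and $\|x\|_1\le Cd\lambda\|u\|_1\le Cd\sqrt k\lambda$. Now (S.4) gives
$$\|x\|^2\le C\{k\lambda^2+d\sqrt k\lambda^2+(d\sqrt k\lambda^2)^2\}\le Cd\sqrt k\lambda^2 .\qquad∎$$

### S3. Proof of Theorem 3

Part (i) follows from Theorem 1 and (2.3).

For part (ii), $\xi\le1/2$ implies
$$\sqrt n\,\sqrt d\lambda N^{-\xi}\le\alpha_n^{-2}\rho_n^{1/2}\le\rho_n^{1/10}\to0,$$
which gives the expansion. The variable $h^TX\varepsilon$ has a bounded fourth moment, and $\varsigma^2\ge\|g\|^2/\kappa^2$, so Lyapunov's theorem applies. Furthermore, $\|\hat h-h\|\le\eta_n+\kappa L\|\Delta\|=o_p(1)$. Given $I_3\cup I_4$, the mean square of $\hat h^TX(Y-X^T\hat\beta)-h^TX\varepsilon$ is at most $C(\|\hat h-h\|^2+\|\Delta\|^2)$. The Markov and Chebyshev inequalities then give $\hat\varsigma^2-\varsigma^2=o_p(1)$.

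For part (iii), we first show that, with probability tending to one,
$$\|T(\hat g_l,\check\Omega\hat g_l)-\Omega\hat g_l\|\le C2^{l/4}(1\wedge\sqrt d\lambda)\|\hat g_l\|\quad\text{for all }l.\tag{S.5}$$
The left side is at most $2\kappa\|\hat g_l\|$, so we may assume $2^{l/2}d\lambda^2\le c_1$ and use (S.3). Because $\hat g$ is independent of $S$, Bernstein's inequality shows that, with probability tending to one, $\Omega u$ is feasible in the definition of $T(u,\cdot)$ for all $u$ among the $e_j$ and $\hat g_l$. For these $u$, the error $x=T(u,v)-\Omega u$ satisfies
$$x^TSx\le2C_0\lambda\|u\|\|x\|_1 .$$
For $(u,v)=(e_j,0)$, the inequality $\|T(e_j,0)\|_1\le\|\Omega e_j\|_1$ implies $\|x\|_1\le2\sqrt d\|x\|$. Then (S.3) gives $\|x\|_1\le Cd\lambda$. For $(u,v)=(\hat g_l,\check\Omega\hat g_l)$, optimality implies
$$\|x\|_1\le2\|(\check\Omega-\Omega)\hat g_l\|_1\le C2^{l/2}d\lambda\|\hat g_l\|,$$
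and (S.3) gives (S.5).

The clipped $\hat\beta$ satisfies D.2, so $\|\hat g_l\|\le L2^{-l\xi}$. The ball used to define $\check h$ contains $\Omega\hat g$. Summing (S.5) therefore yields $\|\check h-\Omega\hat g\|\le C(1\wedge\sqrt d\lambda)$. Because $\check M\hat g=\check h$ and $\|\check M\|\le\kappa$,
$$\eta_n\le C\{(1\wedge\sqrt d\lambda)+N^{-\xi}+\|\Delta\|\}.$$
Compared with (2.3), the only new remainder in Theorem 1 is $\|\Delta\|N^{-\xi}$. By (S.1), it is $O_p(n^{1/(4a)-a}\log^2n)$. This is $o_p(n^{-1/2})$ when $4a^2-2a-1>0$, that is, when $a>(1+\sqrt5)/4$. ∎

### S4. Proofs of Theorems 4 and 5

We use Le Cam's argument. Let $\bar P_0,\bar P_1$ be mixtures of sample distributions from $\mathcal P(a,d)$. Suppose that $\theta=\theta_0$ under the first mixture and $|\theta-\theta_0|\ge2y$ under the second. If their total variation distance is at most $1/2$, every estimator errs by at least $y$ with probability at least $1/4$ under some component. This distance is at most $\{\chi^2(\bar P_1,\bar P_0)\}^{1/2}/2$.

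**Proof of Theorem 4.** Let $X\sim N(0,I)$, $m=\lceil n^{2/(4a-1)}\rceil$ and $\tau=\delta m^{-a}$, where $\delta\le R/2$. Under $\bar P_0$, take $\beta=Re_1/2$ and $\varepsilon\sim N(0,1)$. Under $\bar P_1$, add $\tau s$ to coordinates $2,\dots,m+1$, with $s$ uniform on $\{\pm1\}^m$, and take $\varepsilon\sim N(0,1-m\tau^2)$. The targets differ by $m\tau^2\asymp n^{-(4a-2)/(4a-1)}\to0$, and D.1–D.3 hold for large $n$.

For an independent copy $s'$ of $s$, Gaussian integration gives
$$1+\chi^2=E(1-\tau^2s^Ts')^{-n}\le Ee^{|B|},\qquad B=2n\tau^2s^Ts'.$$
Because $e^{|B|}-1\le|e^B-e^{-B}|$ and $B$ is symmetric,
$$\chi^2\le(2Ee^{2B}-2)^{1/2}\le\{2\exp(8n^2\tau^4m)-2\}^{1/2}\le(2e^{8\delta^4}-2)^{1/2}.$$
This is at most one for small $\delta$. ∎

**Proof of Theorem 5.** *Choice of parameters.* Fix $\rho\in(0,1/4]$ with $(1-2\rho)^2\ge1/\kappa$, which also gives $(1+2\rho)^2\le\kappa$. Let $\delta=(1\wedge R)/4$ and $q=(d\wedge n)-2$. Let $k$ be the largest power of two with $qk\le(nq)^{1/(2a)}$; it exists because $q\le n$ and $a<1$. In (3.1) and (3.2), take
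$$\mu=\rho/\sqrt n,\qquad\tau=\delta\{k/(nq)\}^{1/2},\qquad\text{so that}\quad\vartheta=\rho^2\delta\sqrt m/n .$$
Here $m=qk\asymp(nq)^{1/(2a)}$ and $cn\le m\le n^{4/3}$, so $2m+1\le p$ for large $n$. Moreover, $k\le q$ for large $n$, because $q\ge n^{2a-1}/2$ and $(2a-1)(4a-1)>1$.

*Membership in the class.* The precision matrix of $(X_1,V,U)$ has the quadratic form
$$X_1^2+\|U-\mu sX_1\|^2+\|V-\rho QU\|^2 .$$
Because $Q^2=I$, each row has at most $\max(q+1,k+2)\le d$ nonzero entries. The matrix equals $K^TK$ with $\|K-I\|\le\mu\sqrt q+\rho\le2\rho$. Hence, D.3 holds, and so does D.1 with independent standard normal errors. Every entry of $\tau Qs$ has magnitude
$$\delta(nq)^{-1/2}\le\delta m^{-a}\le R(m+1)^{-a}/2,$$
and $\vartheta\to0$. Thus, D.2 holds for every $\beta^s$.

*Separation.* We have $\|\tau Qs\|^2=\tau^2q\le m^{1-2a}=o(n^{-1/2})$ and $\vartheta\ge cn^{-1/2}$. By D.4, for large $n$,
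$$|\mathfrak F(\beta^s)-\mathfrak F(\beta^0)|\ge\frac\vartheta L-Lm^{-a}\sum_{j=2}^{m+1}j^{-a}-\frac L2(\vartheta^2+\tau^2q)\ge\frac\vartheta{2L},$$
because the middle term is $O(m^{1-2a})$. The right side has the order stated in the theorem.

*The two mixtures.* Under both $\bar P_0$ and $\bar P_1$, draw $s$ uniformly and generate the design matrix $\mathbf X$ from (3.1). Generate the responses using $\beta^0$ under $\bar P_0$, and $\beta^s$ under $\bar P_1$. The law of $\mathbf X$ is the same under both mixtures. Its first column $\mathbf x$ is independent of $s$, and $r=\|\mathbf x\|$ satisfies $r^2\le2n$ with probability tending to one. From now on, we condition on such an $\mathbf x$.

Let $f_s=\mathbf X(\beta^s-\beta^0)$. Given $\mathbf X$, the vector $\mathbf Y-\mathbf X\beta^0$ is $N(0,I)$ under $\bar P_0$. Under $\bar P_1$, it is a mixture of the laws $N(f_s,I)$ over the posterior of $s$. Consequently,
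$$1+\chi^2=E\exp(f_s^Tf_{s'}),$$
where $s$ generates $\mathbf X$, and $s'$ is a further draw from the posterior. Note that $(s',\mathbf X)$ and $(s,\mathbf X)$ have the same law.

Rotate $\mathbb R^n$ so that $\mathbf x=(r,0,\dots,0)^T$. The rows then satisfy $U_1=\mu rs+Z_1$ and $U_i=Z_i$ for $i\ge2$. The posterior is proportional to $\exp(\mu r\,s^TU_1)$, and so factorizes over the $q$ blocks. The rows with $i\ge2$ are independent of $s$, $s'$ and the first row.

Let $\nu=(1+\rho^2)\tau^2q=o(n^{-1/2})$. By the choice of $\vartheta$,
$$f_{s,1}=\tau s^TQV_1-\vartheta r=\tau s^T(\rho Z_1+QZ_1')\sim N(0,\nu).$$
The variable $f_{s',1}$ has the same law. Therefore,
$$E\exp(2f_{s,1}f_{s',1})\le E\exp(2f_{s,1}^2)=(1-4\nu)^{-1/2}.$$
For $i\ge2$, given $(s,s')$, the pair $(f_{s,i},f_{s',i})$ is centered normal with variances $\nu$ and covariance $z=\nu s^Ts'/q$. Because $|z|\le\nu\le1/4$,
$$E\{\exp(f_{s,i}f_{s',i})\mid s,s'\}=\{(1-z)^2-\nu^2\}^{-1/2}\le\exp(z+2\nu^2).$$
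Let $B$ be the number of blocks on which $s$ and $s'$ agree, so that $s^Ts'\le B$. Set $\omega=2n\nu/q$, and note that $\omega\le4\delta^2k/q\le1$. The Cauchy–Schwarz inequality gives
$$1+\chi^2\le e^{2n\nu^2}(1-4\nu)^{-1/4}(Ee^{\omega B})^{1/2}.\tag{S.6}$$

*Posterior overlap.* The blocks are independent, so $B$ is binomial with parameters $q$ and $\pi_0$, say. Within one block, the posterior normalizing constant is $\sum_j2\cosh(\mu rU_{1j})\ge2k$. The true signed position has weight $\exp(\mu rW)$, where $W\sim N(\mu r,1)$. Thus,
$$\pi_0\le\frac{\exp(3\mu^2r^2/2)}{2k}\le\frac{e^{3\rho^2}}{2k}\le\frac1k,\qquad Ee^{\omega B}\le\exp(2\omega q/k)\le e^{8\delta^2}.$$
By (S.6), $\chi^2\le e^{1/4}-1+o(1)$, uniformly over $r^2\le2n$. Averaging over $\mathbf x$, the total variation distance is at most $(e^{1/4}-1)^{1/2}/2+o(1)$, which is less than $1/2$ for large $n$. ∎
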